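# Single-sink network loading with capacity and minimum load constraints is almost logarithmically hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the single-sink network loading problem in which the same facility types are available on all edges, at costs proportional to length. With capacities only, it has a constant factor approximation. We prove that minimum loads destroy this property. For every constant α there is a constant k such that approximation within α is NP-hard with k facility types and unary data. When the number of types is part of the input, no pseudo-polynomial algorithm achieves the ratio $(\log n)^{1-\varepsilon}$ on $n$-node networks, for any $\varepsilon>0$, unless NP has quasi-polynomial algorithms. This nearly matches a pseudo-polynomial $O(\log n)$-approximation, which may send flow in both directions of an edge. In the hard instances, the minimum load of each facility equals its capacity.

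**Keywords:** Network loading; Splittable flow arc set; Minimum load constraints; Buy-at-bulk network design; Hardness of approximation

## 1. Introduction

Let $G=(V,E)$ be a connected graph with $n$ nodes, positive edge lengths and a sink $t$. Each node $w\ne t$ has a demand $a_w\ge0$ to be sent to $t$. There are $k$ facility types. Type $j$ has capacity $u_j>0$, minimum load $\ell_j\in[0,u_j]$ and cost $f_j>0$ per unit length. All data are integers. Every edge gives two opposite arcs, and any number of facilities can be installed on each arc. The *single-sink network loading problem with minimum loads*, NL for short, is

$$\min\ \sum_{\text{arcs } e}\operatorname{len}(e)\sum_j f_jy_{ej}$$

subject to

$$x(\delta^+(w))-x(\delta^-(w))=a_w\qquad w\in V\setminus\{t\},\tag{1}$$

$$\sum_j\ell_jy_{ej}\le x_e\le\sum_ju_jy_{ej},\quad y_e\in\mathbb Z_+^k\qquad\text{for all arcs } e.\tag{2}$$

Here $\delta^+(w)$ and $\delta^-(w)$ are the sets of arcs leaving and entering $w$.

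When $x_e$ is written as a sum of bounded client flows, (2) defines a splittable flow arc set. Magnanti et al. [1] describe its convex hull for one facility type without a minimum load. Dash et al. [2] and Wolsey and Yaman [3] treat several capacities. Yaman [4] adds minimum loads. She proves that, for one type and for a special case with two types, the convex hull is obtained by convexifying the two sides of (2) separately, and she asks whether this persists with more types. Behind this lies a broader question: are the two constraints together essentially harder than each one alone? We answer it for approximation on a whole network.

Without minimum loads, NL is the single-sink buy-at-bulk problem, for which Guha et al. [5] and Talwar [6] give constant factor approximations. For many source–sink pairs, the method of Awerbuch and Azar [7], with the trees of Fakcharoenphol et al. [8], gives the ratio $O(\log n)$. Andrews [9] proves hardness within $(\log n)^{1/4-\varepsilon}$ for that version. For one sink, Chuzhoy et al. [10] prove hardness within $\Omega(\log\log n)$ when each edge has its own cost function. Both results assume that NP has no suitable quasi-polynomial algorithms. Krumke and Thielen [11] prove hardness results for flows with arc-dependent capacities and minimum quantities. In NL, there is one commodity and all edges offer the same facilities. We know of no earlier superconstant lower bound in this setting.

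We show that no constant ratio is possible for NL unless P = NP, even with unary data and a number of types that depends only on the ratio. When the number of types is unrestricted, we rule out the ratio $(\log n)^{1-\varepsilon}$ unless NP has quasi-polynomial algorithms. Under the exponential time hypothesis (ETH) [12], the bound becomes $\Omega(\log n/(\log\log n)^2)$. So the tree embedding method is nearly optimal among pseudo-polynomial algorithms. The hard instances have $\ell_j=u_j$ for all $j$.

The reduction nests many copies of a labeling problem, at $L$ different scales, in one network. If the labeling problem is satisfiable, one facility per edge serves all scales at once. Otherwise corrections are needed at every scale, and each facility can make a correction at only one scale. A direct encoding of this idea requires exponentially large loads. The main technical step makes the loads small while ensuring that split flows cannot simulate fractional labels.

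We borrow several techniques. Recursive edge replacement is used in hardness proofs by, for example, Gupta et al. [13]. The encoding of labels by linear relations follows Arora et al. [14]. We also use Maurey's sampling argument [15] and the method of conditional expectations [16].

Section 2 proves the theorem on integer vectors that keeps the loads small. Section 3 applies it to NL and gives the complementary upper bounds. Section 4 lists open questions.

## 2. Integer vectors that detect fractional combinations

We represent a large family of binary vectors by integer vectors of small dimension. Relations modulo 2 are preserved, and no new relation of small norm appears, even if real coefficients are allowed.

**Theorem 1.** *Let $\gamma_i$, $i\in I$, be nonzero vectors in $\mathbb F_2^D$, with $|I|\ge2$, and let $\Lambda$ be a positive integer. In time $|I|^{O(\Lambda^2)}D^{O(1)}$ one can compute $d=O(\Lambda^2\log|I|)$, a linear map $h:\mathbb F_2^D\to\mathbb F_2^d$ and vectors $v_i\in\{0,\pm1\}^d$ such that:*

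*(i) $v_i\equiv h(\gamma_i)\pmod 2$ for all $i\in I$;*

*(ii) if $\lambda\in\mathbb R^I$, $\|\lambda\|_1\le\Lambda$ and $\sum_i\lambda_iv_i\in2\mathbb Z^d$, then there is $z\in\mathbb Z^I$ with*

$$|\lambda_i-z_i|<\tfrac13\ \text{ for all } i\in I,\qquad \sum_iz_i\gamma_i=0\ \text{ in }\mathbb F_2^D.\tag{3}$$

**Proof.** Choose $\theta\in\mathbb F_2^D$ and $\xi\in\{\pm1\}^I$ uniformly and independently. Define a random row $\rho\in\{0,\pm1\}^I$ by $\rho_i=\xi_i$ if $\theta\cdot\gamma_i=1$, and $\rho_i=0$ otherwise. Let $\Phi(\lambda)=\mathbb E\cos(\pi\lambda\cdot\rho)$.

Write $\lambda=z+\delta$ with $z$ integral and $|\delta_i|\le1/2$. Averaging over $\xi$ gives

$$\Phi(\lambda)=\mathbb E_\theta\Big[(-1)^{\theta\cdot\sum_iz_i\gamma_i}\prod_{i:\ \theta\cdot\gamma_i=1}\cos(\pi\delta_i)\Big].$$

The product lies in $[0,1]$. If $\sum_iz_i\gamma_i\neq0$, the sign is negative with probability $1/2$. If some $|\delta_i|\ge1/3$, then, as $\gamma_i\ne0$, the product is at most $1/2$ with probability at least $1/2$. Hence

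$$\Phi(\lambda)\le3/4\quad\text{whenever no } z\in\mathbb Z^I \text{ satisfies (3).}\tag{4}$$

Let $\nu=(40\Lambda)^2$. Let $T$ consist of the vectors $\frac\Lambda\nu(b^1+\dots+b^\nu)$, where each $b^r\in\mathbb R^I$ is zero or a signed unit vector. Then $|T|\le(2|I|+1)^\nu$. Put $d=\lceil1600\ln|T|\rceil$. We select outcomes $\rho^1,\dots,\rho^d$ of the random row such that $\hat\Phi(\lambda)=\frac1d\sum_r\cos(\pi\lambda\cdot\rho^r)$ satisfies

$$\hat\Phi(\lambda')\le\Phi(\lambda')+1/20\qquad\text{for all }\lambda'\in T.\tag{5}$$

To do so, let $\kappa=1/40$ and consider the potential

$$\sum_{\lambda'\in T}\exp\Big(\kappa\sum_r\big(\cos(\pi\lambda'\cdot\rho^r)-\Phi(\lambda')\big)\Big),$$

where $r$ runs over the rows selected so far. Its initial value is $|T|$. By Hoeffding's lemma, a new random row multiplies it by at most $e^{\kappa^2/2}$ in expectation. We fix the bits of $\theta$ and $\xi$ one at a time by conditional expectations, and obtain a row that multiplies it by at most $e^{\kappa^2}$. The slack allows for finite precision. Each term depends on at most $\nu$ signs and $\nu$ linear forms in $\theta$. Its conditional expectation can therefore be computed by Gaussian elimination and enumeration of at most $4^\nu$ cases. After $d$ rows, every term is at most $|T|e^{d\kappa^2}$, which gives (5).

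Set $v_i=(\rho_i^1,\dots,\rho^d_i)$ and $h(\gamma)=(\theta^1\cdot\gamma,\dots,\theta^d\cdot\gamma)$, where $\theta^r$ is the vector used for row $r$. Then (i) holds.

Now let $\|\lambda\|_1\le\Lambda$. Draw $b^1,\dots,b^\nu$ independently. Each equals $\operatorname{sign}(\lambda_i)$ times the $i$th unit vector with probability $|\lambda_i|/\Lambda$, and is zero with the remaining probability. The resulting $\lambda'\in T$ has mean $\lambda$. For every fixed $\rho\in[-1,1]^I$, the variance of $\lambda'\cdot\rho$ is at most $\Lambda^2/\nu$, so

$$\mathbb E\,|\cos(\pi\lambda'\cdot\rho)-\cos(\pi\lambda\cdot\rho)|\le\pi/40.$$

Taking expectations over $\lambda'$ in (5), we get

$$\hat\Phi(\lambda)\le\Phi(\lambda)+1/20+2\pi/40<\Phi(\lambda)+1/4.$$

If $\sum_i\lambda_iv_i\in2\mathbb Z^d$, then $\hat\Phi(\lambda)=1$. Hence $\Phi(\lambda)>3/4$, and (ii) follows from (4). □

## 3. Application to network loading

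We write $\operatorname{poly}(K)$ for a polynomial in $K$ with absolute coefficients and degree. The size of a formula is its number of variables plus its number of clauses.

**Theorem 2.** *Given a 3-CNF formula of size $N\ge2$ and an integer $K\ge2$, one can construct in time $N^{\operatorname{poly}(K)}$ a positive integer $Z$ and a feasible instance of NL, written in unary, with the following properties.*

*(i) There are $n\le N^{O(K\log K)}$ nodes and all lengths are 1. There are at most $2^{\operatorname{poly}(K)}$ facility types, all with $\ell_j=u_j$.*

*(ii) If the formula is satisfiable, there is a solution of cost at most $2Z$ whose flow is acyclic.*

*(iii) Otherwise, every solution costs more than $KZ$.*

**Corollary 1.** *The following hold for NL, even with unit lengths and $\ell_j=u_j$ for all $j$.*

*(a) For every $\alpha\ge1$ there is a $k$ such that approximation within $\alpha$ is NP-hard for unary instances with at most $k$ types.*

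*(b) If the number of types is part of the input, then for no $\varepsilon\in(0,1)$ does a pseudo-polynomial algorithm have ratio $(\log n)^{1-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log N)^{O(1)}})$.*

*(c) If the number of types is part of the input and ETH holds, there is $c_0>0$ such that no pseudo-polynomial algorithm has ratio $c_0\log n/(\log\log n)^2$ for all large $n$.*

**Proof.** An algorithm with ratio at most $K/2$ on the instance of Theorem 2 decides satisfiability. For (a), take $K=\lceil2\alpha\rceil$.

For (b), take $K=\lceil(\log N)^{1/\varepsilon}\rceil$. The reduction is quasi-polynomial and $\log n\le K^{1+\varepsilon+o(1)}$, so $(\log n)^{1-\varepsilon}=o(K)$.

For (c), take $K=\lceil N^\delta\rceil$, with $\delta>0$ so small that the reduction takes time $2^{O(N^{1/4})}$. This is subexponential in the number of variables, since $N$ is at most cubic in that number once repeated clauses are removed. Moreover $\log n=O(K\log^2K)$, so $\log n/(\log\log n)^2=O(K)$. □

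Sections 3.1–3.4 prove Theorem 2. Throughout, $L=1000K$ and $\eta=10^{-5}K^{-2}$, and $[R]=\{1,\dots,R\}$.

### 3.1. The network

We use the following standard consequence of the PCP theorem and parallel repetition [17–19]. From the formula one can construct, in time $N^{O(\log(1/\eta))}$, a $\Delta$-regular bipartite graph $(P\cup Q,F)$ and maps $\pi_e:[R]\to[R]$ for $e\in F$, where $\Delta,R\le\eta^{-O(1)}$. A labeling of $P\cup Q$ by elements of $[R]$ satisfies $e=pq$, with $p\in P$, if $\pi_e$ maps the label of $p$ to that of $q$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most $\eta|F|$ edges. The usual biregular instance is made regular by duplicating vertices, which does not change its value.

Color $F$ properly with the colors $1,\dots,\Delta$. A *word* is an element $\beta\in[R]^\Delta$. For $p\in P$, with incident edge $e_c$ of color $c$, and for $q\in Q$, let

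$$A_p=\{(\pi_{e_1}(b),\dots,\pi_{e_\Delta}(b)):b\in[R]\},\qquad A_q=\{(b,\dots,b):b\in[R]\}.$$

A labeling now amounts to choosing a word in $A_w$ for each vertex $w$. An edge of color $c$ is satisfied when the words at its ends agree in position $c$.

A *letter* of color $c$ is a pair $(c,b)$ with $b\in[R]$. A *symbol* is a word, a letter or a special blank symbol.

We define a digraph $H$ with a source, a sink, the nodes $P\cup Q$, and a node $q'$ for each $q\in Q$. For every edge $pq\in F$ it has two paths, each made of three new arcs:

$$\text{source}\to p\to q\to\text{sink},\qquad \text{source}\to q'\to q\to\text{sink}.$$

So $H$ consists of $W=2|F|$ arc-disjoint paths. Each arc $g$ receives a *list* $S(g)$ of symbols:

- an arc entering $p\in P$ has the list $A_p$;
- an arc entering or leaving $q'$ has the list $A_q$;
- the arc $pq$ of an edge of color $c$ has the list of all letters of color $c$;
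- an arc entering the sink has the list containing only the blank.

Let $\mathcal S$ be the family of distinct lists. Each list has at most $R$ members, so $|\mathcal S|\le R^{\Delta R}+\Delta+1$. This bound does not depend on $N$.

Let $G_0$ be a single arc from $s$ to $t$. For $i=1,\dots,L$, obtain $G_i$ by replacing every arc of $G_{i-1}$ with a copy of $H$, called a *level-$i$ copy*. The arcs of $G_i$ are indexed by sequences $(g_1,\dots,g_i)$ of arcs of $H$. The copy that replaces $(g_1,\dots,g_{i-1})$ has the *context* $(S(g_1),\dots,S(g_{i-1}))$. Its nodes in $P\cup Q$ are *level-$i$ test nodes*.

The graph $G$ is the undirected version of $G_L$, with unit lengths and sink $t$. It has $m=(3W)^L$ edges. We keep parallel edges for convenience; merging them does not change the optimal value.

For an arc $\omega$ of $G_i$, let $G[\omega]$ be the part of $G_L$ that replaces it, and put $M_i=W^{L-i}$. Two facts follow by induction on $L-i$. First, $G[\omega]$ is the union of $M_i$ arc-disjoint directed paths from the tail of $\omega$ to its head. Second, its nodes have heights, with only the tail at height $0$ and only the head at the largest height $3^{L-i}$, such that each arc goes up by one. The $M_i$ arcs from height $j-1$ to height $j$ form the *$j$th layer* of $G[\omega]$.

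### 3.2. Facility types and demands

For each sequence $C$ of fewer than $L$ lists from $\mathcal S$, take basis vectors $\mathbf e^C_0$ and $\mathbf e^C_{c,b}$, with $c\in[\Delta]$ and $b\in[R]$. All these vectors are independent over $\mathbb F_2$. An *item* is a pair $(C,\sigma)$, where $\sigma$ is a word, a letter or an extra mark $*$. Define

$$\gamma(C,*)=\mathbf e_0^C,\qquad\gamma(C,(c,b))=\mathbf e^C_{c,b},\qquad\gamma(C,\beta)=\mathbf e_0^C+\sum_{c=1}^\Delta\mathbf e^C_{c,\beta_c}.\tag{6}$$

Apply Theorem 1 to these vectors, with $I$ the set of items and $\Lambda=120K\Delta+1$. We obtain $v(C,\sigma)\in\{0,\pm1\}^d$. Since $|I|$ and $D$ are at most $2^{\operatorname{poly}(K)}$, this takes time $2^{\operatorname{poly}(K)}$, and $d\le\operatorname{poly}(K)$. Put $v(C,\text{blank})=0$. Let $\operatorname{wt}(\sigma)=\Delta$ for letters and $\operatorname{wt}(\sigma)=1$ for the other symbols.

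We first define loads and demands as vectors in $\mathbb Z^{Ld+1}$, made of $L$ blocks of $d$ coordinates and one last coordinate. Let

$$\mu_i=2\Delta M_i,\qquad f=2Ldm^3,\qquad Z=fm.$$

*Main types.* There is one for each sequence $(S_1,\sigma_1,\dots,S_L,\sigma_L)$ with $S_i\in\mathcal S$ and $\sigma_i\in S_i$. Its cost is $f$. Block $i$ of its load vector is

$$\operatorname{wt}(\sigma_i)\,v\big((S_1,\dots,S_{i-1}),\sigma_i\big),$$

and the last coordinate is 1. If $\sigma_i$ is not blank, we call $((S_1,\dots,S_{i-1}),\sigma_i)$ its *level-$i$ item*.

*Filler types.* There is one for each coordinate of each block $i$. Its cost is 1, and its load vector is $\mu_i$ times the corresponding unit vector.

*Demands.* Let $r_i(w)=\Delta M_i\,v(C,*)$ if $w$ is a level-$i$ test node in a copy with context $C$, and $r_i(w)=0$ otherwise. Block $i$ of the demand vector of $w\ne t$ is $r_i(w)+m\mu_i\mathbf 1$. The last coordinate is $W^L$ for $w=s$ and $0$ for the other nodes. All entries lie in $[0,3\Delta m^2]$.

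Now let $B=6\Delta mKZ$, and convert each vector $(b_0,\dots,b_{Ld})$ into the integer $\sum_rb_rB^r$. For each type, this integer is both its capacity and its minimum load. It is positive for a main type because the leading digit is 1 and the other digits are at least $-\Delta$. Finally, we add a type with capacity and minimum load 1 and cost $KZ+1$. It makes the instance feasible.

There are at most $(R|\mathcal S|)^L+Ld+1\le2^{\operatorname{poly}(K)}$ types. We have $n-1\le m\le N^{O(K\log K)}$, and all numbers are at most $B^{Ld+1}\le N^{\operatorname{poly}(K)}$. This proves part (i) of Theorem 2 and the bound on the running time.

### 3.3. Satisfiable formulas

Let the words $\beta(w)\in A_w$ satisfy all edges of $F$. Each arc $g$ of $H$ then has a natural symbol $\sigma(g)\in S(g)$. It is $\beta(p)$ on arcs entering $p$, $\beta(q)$ on arcs at $q'$, $(c,\beta(p)_c)$ on an arc $pq$ of color $c$, and blank on arcs entering the sink. On each arc $(g_1,\dots,g_L)$ of $G_L$ we install one main facility, of type

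$$(S(g_1),\sigma(g_1),\dots,S(g_L),\sigma(g_L)).$$

We compute the net outflow of these load vectors at each node. In the last coordinate it equals the demand, since $G_L$ consists of $W^L$ paths from $s$ to $t$.

Consider block $i$. If $\omega$ is an arc of $G_i$, all arcs of $G[\omega]$ carry the same vector in this block. Their net effect is to send $M_i$ times this vector along $\omega$. So we can consider each level-$i$ copy separately. Let $C$ be its context.

The copy contributes zero at its sink and at the nodes $q'$. At a test node $w$, it contributes

$$\Delta M_i\Big(-v(C,\beta(w))\pm\sum_{c}v\big(C,(c,\beta(w)_c)\big)\Big).$$

For $w\in Q$, this uses the fact that all edges are satisfied. By (6) and Theorem 1(i), the expression is congruent to $r_i(w)$ modulo $\mu_i$.

At its source, the copy contributes $\Delta M_i\sum_{w\in P\cup Q}v(C,\beta(w))$. This is zero modulo $\mu_i$ because $\sum_w\gamma(C,\beta(w))=0$. Indeed, $|P\cup Q|$ is even, and the two ends of an edge of color $c$ contribute the same vector $\mathbf e^C_{c,b}$.

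Hence, at each $w\ne t$, every entry of block $i$ of the demand minus the net outflow is a multiple of $\mu_i$. The entries of $r_i(w)$ and of the net outflow are each at most $\Delta m$ in absolute value, and $2\Delta m\le m\mu_i$. So these multiples lie in $[0,2m\mu_i]$.

The remaining demand of $w$ is therefore the sum of at most $2mLd$ filler loads. We send them to $t$ along a directed path of $G_L$. Over all nodes, this costs at most $2Ldm^3=f$. The total cost is at most $fm+f\le2Z$, and all flow follows the acyclic digraph $G_L$. Since the conversion to integers is linear, (1) holds. This proves part (ii).

### 3.4. Unsatisfiable formulas

Take a solution of cost at most $KZ$. We construct a labeling that satisfies more than $\eta|F|$ edges, which proves part (iii).

*Step 1: conservation holds in every coordinate.* The solution does not use the type of cost $KZ+1$. It has at most $KZ$ facilities, of which at most $Km$ are main facilities, and each carries exactly its load. At a node $w\ne t$, the net outflow vector minus the demand vector has entries of absolute value at most $2\Delta mKZ+3\Delta m^2<B$. By (1), it converts to the integer zero. Its first nonzero entry would have to be divisible by $B$, so it is the zero vector.

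*Step 2: choosing a level and a section.* Consider a main facility of type $(S_1,\sigma_1,\dots,S_L,\sigma_L)$ installed on the edge $(g_1,\dots,g_L)$, in either direction. Call it *stray at level $i$* if $i$ is the first index with $S_i\ne S(g_i)$. A facility is stray at no more than one level. So we can fix a level $i$ at which at most $Km/L$ facilities are stray. From now on, "stray" refers to this level, and $M=M_i$.

A *section* is given by a level-$i$ copy and an index $j\in[3^{L-i}]$. It is the union of the $j$th layers of $G[\omega]$ over the $3W$ arcs $\omega$ of the copy. The sections partition the edges of $G$, and each has $3WM$ edges. In the whole network, the number of main facilities plus $L$ times the number of stray facilities is at most $2Km$. Hence some section contains

$$\text{at most } 6KWM \text{ main facilities and at most } 6KWM/L\text{ stray facilities.}\tag{7}$$

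Fix this section, identify its copy with $H$, and let $C$ be its context. We say that a facility of the section is *on* the arc $g$ of $H$ if it lies in the layer belonging to $g$. It is *at* both ends of $g$. By the definition of stray,

$$\text{a facility on } g \text{ whose level-}i\text{ item is } (C,\sigma) \text{ with }\sigma\notin S(g)\text{ is stray.}\tag{8}$$

*Step 3: the relation at a test node.* For an arc $g$ of $H$ and an item $\iota=(C',\sigma)$, count the main facilities on $g$ whose level-$i$ item is $\iota$, with a minus sign for those directed against $G_L$. Let $\lambda_g(\iota)$ be this count times $\operatorname{wt}(\sigma)/(\Delta M)$. Fillers vanish modulo $\mu_i$ in block $i$. So the net flow across the layer of $g$ in this block is congruent to $\Delta M\sum_\iota\lambda_g(\iota)v(\iota)$ modulo $\mu_i$.

For $w\in P\cup Q$, define

$$\lambda^w=\sum_{g\text{ leaving }w}\lambda_g-\sum_{g\text{ entering }w}\lambda_g-\chi,$$

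where $\chi$ is the unit vector of the item $(C,*)$.

The chosen layers of the arcs at $w$ form a cut in $G$. The side containing $w$ contains no other node of $G_i$. In particular, it contains neither $t$ nor another level-$i$ test node. Its total demand in block $i$ is thus congruent to $\Delta M\,v(C,*)$ modulo $\mu_i$. Adding the conservation equations over this side and dividing by $\Delta M$, we obtain

$$\sum_{\iota\in I}\lambda^w(\iota)\,v(\iota)\in2\mathbb Z^d.\tag{9}$$

*Step 4: discarding a minority of the edges.* Call $w\in P\cup Q$ *heavy* if more than $120K\Delta M$ main facilities are at $w$, and *corrupt* if at least $\Delta M/6$ stray facilities are at $w$. Call a pair $(w,c)$ *corrupt* if at least $M/6$ stray facilities at $w$ have a letter of color $c$ as their symbol $\sigma_i$. An edge $pq\in F$ of color $c$ is *good* if $p$ and $q$ are neither heavy nor corrupt, and $(p,c)$ and $(q,c)$ are not corrupt.

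Each facility is at no more than two vertices. By (7), there are at most $W/(10\Delta)$ heavy vertices, at most $72KW/(L\Delta)$ corrupt vertices and at most $72KW/L$ corrupt pairs. A vertex affects $\Delta$ edges and a pair affects one. As $W=2|F|$ and $L=1000K$, the number of edges that are not good is at most

$$W/10+144KW/L=0.488\,|F|.$$

*Step 5: decoding.* Let $w$ be neither heavy nor corrupt. Then $\|\lambda^w\|_1\le120K\Delta+1=\Lambda$. By (9) and Theorem 1(ii), there is an integer vector $z^w$ that satisfies (3) with $\lambda^w$. Let $O_w$ be the set of words $\beta$ for which $z^w(C,\beta)$ is odd.

Since $\lambda^w(C,*)=-1$, we have $z^w(C,*)=-1$. The coefficients of $\mathbf e_0^C$ and $\mathbf e^C_{c,b}$ in the relation $\sum_\iota z^w(\iota)\gamma(\iota)=0$ now show that

$$|O_w|\text{ is odd},\qquad z^w(C,(c,b))\equiv|\{\beta\in O_w:\beta_c=b\}|\pmod2.\tag{10}$$

Every $\beta\in O_w$ has $|\lambda^w(C,\beta)|>2/3$. Words have weight 1 and $w$ is not heavy, so $\sum_\beta|\lambda^w(C,\beta)|\le120K$. Thus $|O_w|\le180K$.

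A word $\beta\notin A_w$ belongs to no list of an arc at $w$. By (8), only stray facilities contribute to $\lambda^w(C,\beta)$, and so $|\lambda^w(C,\beta)|<1/6$. Hence $O_w\subseteq A_w$.

Let $pq$ be a good edge of color $c$, and let $g$ be its arc from $p$ to $q$. Among the arcs at $p$ or $q$, only $g$ has letters of color $c$ in its list. So (8) gives, for every $b$ and $\iota=(C,(c,b))$,

$$|\lambda^p(\iota)-\lambda_g(\iota)|<\tfrac16,\qquad|\lambda^q(\iota)+\lambda_g(\iota)|<\tfrac16.$$

It follows that $|z^p(\iota)+z^q(\iota)|<\frac13+\frac13+\frac16+\frac16=1$, and therefore $z^p(\iota)=-z^q(\iota)$.

As $|O_p|$ is odd, some $b$ occurs in position $c$ of an odd number of words of $O_p$. By (10), it also occurs in position $c$ of an odd number of words of $O_q$. So some word of $O_p$ agrees with some word of $O_q$ in position $c$.

Choose a word uniformly and independently from $O_w$ wherever this set is defined, and any word of $A_w$ elsewhere. Each good edge is satisfied with probability at least $(180K)^{-2}$. The expected number of satisfied edges is at least $|F|/(64800K^2)>\eta|F|$. This completes the proof of Theorem 2. □

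**Remark.** The flow in part (ii) is acyclic, while part (iii) covers all flows. So Corollary 1 remains true if circulations are forbidden. It also holds for the formulation with one flow per client, bounded on each arc by that client's demand, as in [4].

### 3.5. Upper bounds

The next proposition adapts known methods. It shows that Corollary 1 is nearly tight, and that the hardness requires some minimum loads to be close to the capacities. Both algorithms may send flow in both directions of an edge.

**Proposition 1.** *(i) Feasible instances of NL admit a pseudo-polynomial $O(\log n)$-approximation.*

*(ii) If $\ell_j\le(1-\varepsilon)u_j$ for all $j$, where $0<\varepsilon\le1$, there is a polynomial $O(1/\varepsilon)$-approximation.*

**Proof.** (i) We follow [7]. For an integer $\varphi$, let $\psi(\varphi)\in[0,\infty]$ be the least cost of facilities on the two arcs of a unit edge that allow the net flow $\varphi$. The function $\psi$ is symmetric and subadditive. Let $U=\max_ju_j$. Signed loads that add up to $\varphi\ge0$ can be ordered so that their partial sums stay in $[-U,\varphi+U]$. Hence $\psi(\varphi)$ can be computed as a shortest path in pseudo-polynomial time.

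For any metric on $n$ points, one can compute in polynomial time a distribution on polynomially many trees on these points with the following properties [8,20,21]. No tree shortens a distance, and each expected tree distance is $O(\log n)$ times the original one. We apply this to the shortest path metric of $G$.

On each tree, the demands determine a unique net flow. We implement the flow of every tree edge along a shortest path of $G$, at a cost per unit length given by $\psi$, and return the best of these solutions.

An optimal solution can be taken to have integral net flows $\varphi_e$. Rerouting them in a tree gives the unique flow of that tree. By subadditivity, the solution from this tree costs at most $\sum_e\psi(\varphi_e)\operatorname{dist}(e)$, where $\operatorname{dist}(e)$ is the tree distance between the ends of $e$. The expectation of this bound is $O(\log n)$ times the optimal value.

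(ii) Compute a constant factor approximate solution $(x,y)$ of the relaxation without minimum loads [5,6]. Let $r=\lceil1/\varepsilon\rceil$. For each arc $e$, install $ry_e$ both on $e$ and on its reverse, and add a circulation of value $r\sum_j\ell_jy_{ej}$ on these two arcs. The minimum loads are met. The capacities are respected because $x_e\le\sum_ju_jy_{ej}\le r\sum_j(u_j-\ell_j)y_{ej}$. The cost is multiplied by $2r$. □

## 4. Conclusion

On one arc with one facility type, capacities and minimum loads can be treated separately [4]. On a single-sink network with arbitrarily many types, combining them raises the best pseudo-polynomial approximation ratio from a constant to $(\log n)^{1-o(1)}$, assuming ETH.

The number of types in our construction grows with the desired gap. We do not know whether each fixed number $k$ of types allows a ratio that depends only on $k$. The correct dependence on $\varepsilon$ in Proposition 1(ii) also remains to be determined. Finally, our proof places the load constraints on the arcs. It does not decide whether metric facility location with arbitrary capacities and minimum loads at the sites has a constant factor approximation.
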